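# Recurrent Networks with Prescribable Timescales Are Deep Gated State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network would ideally be non-linear, adaptive and parallelisable while running on timescales that its designer can prescribe. ADPTNet pursues this goal approximately. This work classifies the networks whose timescales can be prescribed exactly. Consider a real-analytic network with invertible Jacobians whose update under silence is a diffeomorphism with a globally attracting rest state. Suppose that, for some $N$, its Lyapunov spectrum is determined by the $N$-gram statistics of its input. Then, on a submanifold containing all reachable states, one analytic change of coordinates turns it into a deep state space model. Each layer is affine in its own state, and its transition is an orthogonal matrix times a scalar gate that reads only the current token. The converse also holds, and input-invariant timescales correspond to constant gates. No controllability, spectral gap or non-resonance is assumed, and the vocabulary may be finite. Every such network can be evaluated exactly by a fixed number of parallel scans. For networks with full-rank additive input and distinct timescales, a quantitative version is proved: if the exponents vary by at most a small $\delta$, then $O(\delta T+\log(T/\varepsilon))$ Conv-DEER iterations suffice for $T$ steps.

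**Keywords:** State Space Models · Lyapunov Spectrum · Rigidity · Selectivity · Parallel Simulation · Dynamical Systems

## 1 Introduction

Linear State Space Models (SSMs) owe much of their success to two properties. Their memory timescales are parameters, and their trajectories can be computed in parallel [2]. Selective models retain both within each layer while letting the current token set the decay rate [3, 4]. A general non-linear Recurrent Neural Network (RNN) has neither. Its timescales, measured by its Lyapunov spectrum, depend on the trajectory, and the trajectory is computed one step at a time.

Stan and Rhodes [1] ask for a network with four qualities at once: non-linear recurrence, adaptability, long-range memory through controlled timescales, and parallelisability. They point to the auditory cortex, which appears to be non-linear and yet to integrate sound over nearly fixed windows. Their ADPTNet conjugates a fixed diagonal matrix by a state-dependent rotation, and they bound its Lyapunov exponents within an interval.

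The question behind this proposal concerns every architecture: which non-linear recurrences have timescales that can be prescribed? A stack of linear layers with feedforward non-linearities and token-controlled gates is one example, and any change of coordinates in such a stack gives another. This work shows that, for analytic networks with invertible dynamics and a stable rest state, there are no others.

**Contributions**

1. **A classification (Theorem 1).** If the Lyapunov spectrum is any function of finite-order input statistics, the network is a deep gated SSM in suitable coordinates. The hypothesis mentions only growth rates. The layers, their linearity and the gates are all consequences.
2. **Consequences for the four qualities (Corollaries 1 and 2).** Prescribable timescales imply exact parallelisability and exclude irreducible non-linear feedback. With invertible projections, ADPTNet has exactly input-invariant timescales only if its recurrence is linear.
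3. **A quantitative version (Theorem 2).** With full-rank additive input and distinct timescales, a variation of $\delta$ in the exponents bounds every feedback loop gain by $O(\delta)$. This gives a global iteration bound for Conv-DEER without assuming that the non-linearity is small.

## 2 Background

### 2.1 Recurrent Networks and Lyapunov Exponents

A *network* consists of a connected real-analytic manifold $X$, usually $\mathbb R^n$, an arbitrary set $U$ of tokens, and updates $x_{t+1}=F_{u_{t+1}}(x_t)$. Two assumptions are made.

- **(A1)** Each $F_u:X\to X$ is real-analytic, with invertible Jacobian everywhere.
- **(A2)** There is a token $0$, called *silence*, for which $F_0$ is a diffeomorphism. It has a fixed point $p$ that attracts every point of $X$, and $DF_0(p)$ has spectral radius less than $1$.

For example, $F_u(x)=(1-h)x+h\tanh(Wx+Bu+b)$ satisfies both when $\|W\|<1$ and $0<h\le 1/2$. In general only silence has to be stable, and other inputs may produce chaos.

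For a word $w=u_1\cdots u_\ell$, write $F_w=F_{u_\ell}\circ\cdots\circ F_{u_1}$. The *reachable set* is $\mathcal R=\{F_w(p)\}$, where $w$ ranges over all words, including the empty word $\varnothing$.

Let $w$ be non-empty and suppose that $F_w^j(p)\to q$. The periodic trajectory through $q$ is then the *steady response* to $www\cdots$. Its Lyapunov spectrum is the multiset of numbers $|w|^{-1}\ln|\mu|$, where $\mu$ ranges over the eigenvalues of $DF_w(q)$.

**Definition.** The timescales are *prescribable* if there is an $N$ such that two steady responses have the same spectrum whenever every block of $N$ consecutive tokens has the same frequency in their two inputs. They are *input-invariant* if all steady responses have the same spectrum.

Only periodic inputs are tested, and the rule that assigns a spectrum to the frequencies is arbitrary.

### 2.2 Deep State Space Models

A *deep gated SSM* has state $z=(z^1,\dots,z^L)$, with $z^j\in\mathbb R^{m_j}$, and updates

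$$z^j\longmapsto \lambda_j(u)\,R_j(z^{<j},u)\,z^j+g_j(z^{<j},u). \tag{1}$$

Here $z^{<j}=(z^1,\dots,z^{j-1})$, the gate $\lambda_j(u)$ is positive, and $R_j$ is orthogonal. Both $R_j$ and $g_j$ are analytic in $z^{<j}$. For fixed layer sizes, maps of this form are diffeomorphisms and form a group.

The Jacobian of (1) is block triangular. A trajectory of period $T$ therefore has exponents

$$\frac1T\sum_{t=1}^T\ln\lambda_j(u_t),\qquad\text{with multiplicity } m_j. \tag{2}$$

Thus the timescales of (1) are prescribable with $N=1$.

### 2.3 Parallel Simulation Algorithms

An affine recurrence of length $T$ can be evaluated by a parallel scan of depth $O(\log T)$. DEER [5] evaluates a non-linear recurrence by solving a sequence of affine ones. Conv-DEER [1] uses a constant transition matrix $A$, which makes each iteration a convolution. For $x_{t+1}=f(x_t)+Bu_{t+1}$, it reads

$$s^{(k+1)}_{t+1}=A s^{(k+1)}_t+f(s^{(k)}_t)-As^{(k)}_t+Bu_{t+1},\qquad s^{(k+1)}_0=x_0. \tag{3}$$

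### 2.4 Results Used Without Proof

**(T) Tannaka duality and Chevalley's theorem** [18, Theorem 2.11], [19]. Consider a rigid abelian $\mathbb R$-linear tensor category with $\operatorname{End}(\mathbf 1)=\mathbb R$ and an exact faithful $\mathbb R$-linear tensor functor to finite-dimensional real vector spaces. It is equivalent to the category of finite-dimensional representations of an affine group scheme over $\mathbb R$. In such a category, tensor products of semisimple objects are semisimple.

**(P) The Poincaré–Dulac theorem for contractions** (see [20]). Suppose a real-analytic germ fixes $0\in\mathbb R^d$ and has invertible derivative of spectral radius less than $1$. Then it is real-analytically conjugate to a polynomial automorphism of $\mathbb R^d$ all of whose orbits tend to $0$.

**(C) Isometries of Carnot groups** [21]. A Carnot group is a simply connected Lie group with Lie algebra $\mathfrak g_1\oplus\cdots\oplus\mathfrak g_s$, where $[\mathfrak g_1,\mathfrak g_j]=\mathfrak g_{j+1}$ and $\mathfrak g_{s+1}=0$. An inner product on $\mathfrak g_1$ defines a left-invariant sub-Riemannian distance. Every isometry between connected open subsets is the restriction of an automorphism followed by a left translation.

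## 3 Related Work

### 3.1 Parallelisable Architectures

Gonzalez et al. [6] relate the conditioning and convergence of DEER to the largest Lyapunov exponent. The quantity studied here is the dependence of the whole spectrum on the input. Merrill et al. [7] and Heo et al. [8] study the expressivity of models already given as stacks of SSM layers, and Zattra et al. [9] compare gates that read the input with gates that read the state. In control theory, feedforward forms have been characterised geometrically [10]. The present work derives the feedforward structure from spectral data.

### 3.2 Rigidity from Periodic Data

For linear updates, the closest results concern matrix semigroups with permutable spectral radius [12] or constant spectral radius [11]. Protasov and Voynov [11] show that an irreducible semigroup of invertible matrices with constant spectral radius is conjugate into the orthogonal group. The span of differences in Lemma 5 resembles their recognition algorithm.

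For cocycles over hyperbolic systems, DeWitt and Gogolev [13] obtain dominated splittings from constant periodic exponents, and Kalinin and Sadovskaya [14] prove further rigidity from periodic data. For a driven network, such splittings depend on the infinite past and future of the input, so they do not supply layers. Reading periodic data along long excursions near a fixed point is a standard device in this area; see Parry [17].

In dimension one, Bárány, Kolossváry and Troscheit [15] characterise the analytic iterated function systems that are conjugate to affine ones. Algom et al. [16] construct $C^\infty$ systems on an interval that have constant periodic exponents and are not smoothly conjugate to affine ones. Analyticity therefore cannot simply be weakened to smoothness.

## 4 Methods

The proof first restricts the network to a manifold on which the reachable states determine every analytic function. It then recovers the gates from the spectrum, and finally turns this information about Jacobians into coordinates.

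### 4.1 The Reachable Manifold

Call a network *reduced* if no non-zero analytic germ at $p$ vanishes on $\mathcal R$ near $p$. In a reduced network, an analytic identity that holds on $\mathcal R$ holds everywhere.

**Lemma 1.** *There is a closed, connected analytic submanifold $M\supseteq\mathcal R$, invariant under every $F_u$, on which the network satisfies (A1) and (A2) and is reduced.*

*Proof.* For $x\in\mathcal R$, let $I_x$ be the ideal of analytic germs at $x$ that vanish on $\mathcal R$ near $x$. Put $r(x)=\dim\{df(x):f\in I_x\}$. Composition with $F_u$ sends $I_{F_ux}$ into $I_x$, so (A1) gives $r(F_ux)\le r(x)$. Hence $r(x)\le r(p)$ on $\mathcal R$.

Choose coordinates $(f_1,\dots,f_{r(p)},y)$ centred at $p$, with $f_i\in I_p$, and let $M_0=\{f=0\}$. Let $g\in I_p$. At each $x\in\mathcal R$ near $p$, the rank bound makes $dg(x)$ a combination of the $df_i(x)$. The first $y$-derivatives of $g$ therefore lie in $I_p$. By iteration, all its $y$-derivatives vanish at $p$. Thus $I_p$ consists exactly of the germs that vanish on $M_0$.

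Since $f_i\circ F_0\in I_p$, the map $F_0$ carries the germ of $M_0$ onto itself. In these coordinates, take a small ball $V$ about $p$ for a Euclidean norm in which $F_0$ contracts. Choose it so that $\mathcal R\cap V\subseteq M_0$, and so that $x\in M_0\iff F_0x\in M_0$ for $x\in V$. Define

$$M=\bigcup_{k\ge0}F_0^{-k}(M_0\cap V).$$

The open sets $F_0^{-k}V$ exhaust $X$, and $M\cap F_0^{-k}V=F_0^{-k}(M_0\cap V)$. So $M$ is a closed, connected analytic submanifold, $F_0M=M$, and $\mathcal R\subseteq M$.

Given $u$, choose $k$ with $F_0^kF_up\in V$. Then $f_i\circ F_0^k\circ F_u\in I_p$, so $F_u$ maps a neighbourhood of $p$ in $M$ into $M$. The identity theorem gives $F_uM\subseteq M$. The description of $I_p$ shows that the restricted network is reduced. ∎

For the rest of Section 4, the network on $X$ is assumed to be reduced.

### 4.2 Cocycles

A *cocycle* is an analytic real vector bundle $E$ over $X$ with isomorphisms $A_u(x):E_x\to E_{F_ux}$ that are analytic in $x$. Their composition along a word is written $A_w(x)$. The main example is $TX$, with $A_u=DF_u$.

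Sections pull back by $(F_u^*s)(x)=A_u(x)^{-1}s(F_ux)$. A *morphism* is an analytic bundle map that commutes with all the $A_u$. A non-zero cocycle is *simple* if it has no proper non-zero invariant analytic subbundle. A direct sum of simple cocycles is *semisimple*. The moduli of the eigenvalues of $A_0(p)$ are the *resting moduli* of $E$.

**Lemma 2.** *A linear space of analytic sections that is closed under all $F_u^*$ spans an invariant subbundle. Every morphism has constant rank.*

*Proof.* Let $r(x)$ be the dimension of the span at $x$, or the rank of the morphism at $x$. In both cases $r(x)\ge r(F_ux)$. By analyticity, the maximum $r_*$ is attained on a dense open set. Some $r_*\times r_*$ minor is therefore a non-zero germ at $p$, and so is non-zero at a reachable state. This gives $r(p)=r_*$, and hence $r=r_*$ near $p$. For any $x$ and large $k$, it follows that $r(x)\ge r(F_0^kx)=r_*$. The span thus has constant dimension, and closure under pull-back makes it invariant. ∎

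**Lemma 3.** *Cocycles form an abelian category. Duals, tensor products and exterior powers of semisimple cocycles are semisimple.*

*Proof.* By Lemma 2, kernels and cokernels are cocycles, and the functor $E\mapsto E_p$ is exact and faithful. Tensor products and duals are formed fibrewise. An endomorphism of the trivial line is a function with $f\circ F_0=f$, which is constant by (A2). Statement (T) now applies. Exterior powers are direct summands of tensor powers. ∎

In particular, every cocycle has well-defined composition factors.

### 4.3 Probing with Bursts

Let $F_0$ contract a small closed ball $V$ about $p$ by a factor $\theta<1$. For a fixed word $w$, the map $F_0^kF_w$ sends $V$ to within $O(\theta^k)$ of $p$, with Lipschitz constant $O(\theta^k)$.

Now fix words $w_1,\dots,w_r$, possibly empty. For large $k$, the input with period

$$w_10^k\,w_20^k\cdots w_r0^k$$

has a unique periodic trajectory starting in $V$. It is a steady response, and each burst $w_i$ begins within $O(\theta^k)$ of $p$. Call this trajectory a *probe*, and write $J_k(w_1,\dots,w_r)$ for the product of a cocycle over one period.

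A cocycle is *order-blind* if $J_k(w_1,\dots,w_r)$ and $J_k(w_1',\dots,w_r')$ have the same eigenvalue moduli, for all large $k$, whenever $w_1'\cdots w_r'$ is a rearrangement of the tokens of $w_1\cdots w_r$.

The next lemma describes a long silence.

**Lemma 4.** *Trivialise a cocycle $E$ near $p$, and put $A=A_0(p)$.*

*(a) Suppose $1$ is a simple eigenvalue of $A$, with eigenvector $v$, and all other eigenvalues have modulus less than $1$. Then $A_{0^k}(x)\to v\,\varphi(x)$ locally uniformly, where $\varphi$ is an analytic section of $E^*$ and $\varphi(p)v=1$.*

*(b) Suppose all eigenvalues of $A$ have modulus $1$. Then $E$ has a global analytic frame in which $A_0(x)\equiv A$.*

*Proof.* On a small complex neighbourhood of $p$, one has $A_0(F_0^kx)=A+O(\theta^k)$ uniformly.

For (a), choose a norm with $\|A\|=1$. The products $A_{0^k}(x)$ are then bounded. Their component along $v$ has increments $O(\theta^k)$, so it converges. The complementary component obeys a strict contraction with forcing $O(\theta^k)$, so it tends to zero.

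For (b), $\|A^{\pm k}\|$ grows at most polynomially. The matrices $\Psi_k(x)=A^{-k}A_{0^k}(x)$ therefore satisfy $\Psi_{k+1}=(I+\epsilon_k)\Psi_k$ with $\sum\|\epsilon_k\|<\infty$. They converge to an invertible $\Psi$, and $\Psi(F_0x)A_0(x)=A\Psi(x)$.

Both limits are uniform limits of holomorphic functions. They extend to all of $X$ through the identity $A_{0^k}(x)=A_{0^{k-j}}(F_0^jx)A_{0^j}(x)$. ∎

### 4.4 Separating the Timescales

**Lemma 5.** *If $E$ is semisimple and order-blind, then each simple subbundle of $E$ has only one resting modulus.*

*Proof.* List the resting moduli of $E$ as $\lambda_1\ge\lambda_2\ge\cdots$, and suppose $\lambda_m>\lambda_{m+1}$. Let $E_p=W\oplus W'$ be the corresponding $A_0(p)$-invariant splitting, with $W$ carrying the $m$ largest moduli.

It suffices to find an invariant subbundle $E'$ with $E'_p=W'$. A simple subbundle then either lies in $E'$ or meets it trivially, so its resting moduli lie on one side of every gap.

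Let $Z=\bigwedge^mE\otimes\bigwedge^mE$, with every step divided by $(\lambda_1\cdots\lambda_m)^2$. Lemma 4(a) applies to $Z$ and provides $v$ and $\varphi$. Define

$$\chi(w)=(F_w^*\varphi)(p)\,v .$$

Along a probe, the factor contributed by $w_i0^k$ converges to $v\,(F_{w_i}^*\varphi)(p)$. On $Z$, therefore, $J_k(w_1,\dots,w_r)$ converges to a matrix of rank at most one with trace $\prod_i\chi(w_i)$. The trace of a tensor square is non-negative, so $\chi\ge0$, and this product is also the limiting spectral radius.

That spectral radius is determined by the eigenvalue moduli on $E$. Comparing $J_k(w,w')$ with $J_k(ww',\varnothing)$ gives

$$\chi(ww')=\chi(w)\chi(w'),\qquad \chi(\varnothing)=\chi(0)=1 .$$

The sections $s_w=F_w^*\varphi-\chi(w)\varphi$ consequently satisfy $F_u^*s_w=s_{uw}-\chi(w)s_u$. By Lemma 2 they span an invariant subbundle $S\subseteq Z^*$, and $S_p$ annihilates $v$. By Lemma 3, $S$ has an invariant complement. Let $\psi$ be the component of $\varphi$ in this complement. Then

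$$F_u^*\psi=\chi(u)\psi,\qquad \psi(p)v=1 .$$

Since $F_0^*\psi=\psi$, the section $\psi$ vanishes nowhere. Its pull-backs vanish nowhere either, so $\chi(u)>0$.

The covector $\psi(p)$ is a left eigenvector for the simple eigenvalue $1$. It is thus a non-zero multiple of $\eta\otimes\eta$, where $\eta$ is a volume form on $E_p/W'$. Contraction in the first slot, $e\mapsto\iota_e\psi$, maps $E$ to $\bigwedge^{m-1}E^*\otimes\bigwedge^mE^*$. It is a morphism once each step of the target is rescaled by a constant depending on $u$. Its kernel is an invariant subbundle whose fibre at $p$ is $W'$. ∎

### 4.5 Recovering the Gates

Call a cocycle *gated* if it has a global analytic frame in which

$$A_u(x)=\lambda(u)R_u(x),$$

where $\lambda(u)>0$, each $R_u(x)$ is orthogonal, and $R_0$ is constant.

**Lemma 6.** *A cocycle is order-blind if and only if all its composition factors are gated. In particular, invariant subbundles and quotients of order-blind cocycles are order-blind.*

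*Proof.* If the factors are gated, the eigenvalue moduli of a periodic product are products of gates, which do not depend on the order.

Conversely, let $E$ be order-blind. Replace it by the direct sum $E_1\oplus\cdots\oplus E_q$ of its composition factors, which changes no periodic eigenvalues. By Lemma 5, each $E_i$ has a single resting modulus $\lambda_i$. Lemma 4(b), after rescaling, gives a frame of $E_i$ in which silence acts by a constant matrix.

In this frame, $\lambda_i^{-rk}J_k(w_1,\dots,w_r)$ and its inverse grow at most polynomially in $k$. Eigenvalue moduli belonging to different values of $\lambda_i$ are thus separated for large $k$. The sum of the factors with any one value is therefore order-blind. After rescaling, it may be assumed that all resting moduli equal $1$.

Let $m$ be the rank of $E$ and $m_i$ that of $E_i$. Write $A\equiv A_0(x)$ and $h_w=A_w(p)$, and let $\Gamma$ be the semigroup generated by the $h_w$. At reachable states,

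$$A_u(F_wp)=h_{wu}h_w^{-1}. \tag{4}$$

Since the network is reduced, a $\Gamma$-invariant subspace gives a constant invariant subbundle. Hence $\Gamma$ acts irreducibly on each block $\mathbb R^{m_i}$. Moreover, up to exponentially small errors,

$$h_{w0^kw'}\approx h_{w'}A^kh_w,\qquad J_k(w_1,\dots,w_r)\approx A^kh_{w_r}\cdots A^kh_{w_1}. \tag{5}$$

*Step 1: the powers of $A$ are bounded.* Any linear function of $A^k$ has the form $\sum_jq_j(k)\zeta_j^k$, with polynomials $q_j$ and distinct $\zeta_j$ of modulus $1$. If it is $o(k^a)$, then every non-zero $q_j$ has degree less than $a$. This follows by taking the mean square of the terms of highest degree.

Let $\mathcal A$ be the linear span of the $h_w$. By (5), $h_{w'}A^kh_w$ tends to zero modulo $\mathcal A$. It therefore lies in $\mathcal A$ for all $k$, including $k=0$, so $\mathcal A$ is an algebra. The kernel of the form $\operatorname{tr}(ab)$ on $\mathcal A$ is an ideal of nilpotent matrices. Such an ideal acts as zero on every irreducible block, so the form is non-degenerate.

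Compare $J_k(w,\dots,w)$ with $J_k(w^m,\varnothing,\dots,\varnothing)$, each with $m$ bursts. Eigenvalues are Hölder continuous, so an exponentially small perturbation of a polynomially bounded matrix changes its spectral radius $\rho$ by $o(1)$. Hence

$$\rho(A^kh_w)^m=\rho(A^{mk}h_{w^m})+o(1)=O(k^{m-1}).$$

Thus $\operatorname{tr}(A^kh_w)$ is $o(k)$, and so it is bounded. As $A^k\in\mathcal A$, non-degeneracy shows that $A^k$ is bounded.

*Step 2: each block is conformal.* By Step 1, $A^k\to I$ along a sequence of $k$ tending to infinity. Taking this limit in (5) shows that

$$\text{the eigenvalue moduli of } h_{w_r}\cdots h_{w_1} \text{ depend only on the token counts of } w_1\cdots w_r. \tag{6}$$

Fix $\gamma\in\Gamma$. Consider the network with a single state, vocabulary $\Gamma$ and silence $\gamma$. The action of $\Gamma$ on $\mathbb R^m$ is a semisimple cocycle over it, and is order-blind by (6). By Lemma 5, all eigenvalues of $\gamma$ on block $i$ have the same modulus.

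Rescale the restrictions of $\Gamma$ to block $i$ to have determinant $\pm1$. They form an irreducible semigroup with bounded traces. Non-degeneracy of the trace form makes it bounded. Its closure is then a compact group, which is orthogonal in a suitable basis (compare [11]). In that basis, $h_w$ acts on block $i$ as a positive number $c_i(w)$ times an orthogonal matrix.

*Step 3: the gate reads only the token.* Put $b_i(u_1\cdots u_\ell)=\prod_tc_i(u_t)$. Summing the eigenvalue moduli in (6) gives

$$\sum_im_i\prod_{j=1}^rc_i(w_j)=\sum_im_i\prod_{j=1}^rb_i(w_j)$$

for every tuple of words. Both sides are positive combinations of characters of the free monoid of such tuples. Distinct characters are linearly independent, so each $c_i$ equals some $b_{i'}$. In particular, $c_i(wu)=c_i(w)c_i(u)$.

By (4), $A_u(x)^{\mathsf T}A_u(x)=c_i(u)^2I$ on block $i$ for all $x\in\mathcal R$. The network is reduced, so this holds everywhere. ∎

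### 4.6 Extracting the Layers

An invariant subbundle of $TX$ need not be integrable, so Lemma 6 does not yet give coordinates. A simple subbundle with the fastest decay avoids this problem.

**Lemma 7.** *Suppose $TX$ is order-blind and $\dim X>0$. Let $D\subseteq TX$ be a simple subbundle whose resting modulus $\lambda$ is as small as possible, and let $Y_1,\dots,Y_m$ be its gated frame. Then the $Y_i$ commute, and each $R_u$ is constant along their leaves.*

*Proof.* Let $\mathfrak g_j$ be the real span of the brackets of length $j$ of the $Y_i$. Let $D_j(x)$ be the span of the values of $\mathfrak g_1+\cdots+\mathfrak g_j$ at $x$, and put $D_0=0$. Brackets of length at most $j$ of arbitrary sections of $D$ have the same span. Pull-back commutes with brackets, so Lemma 2 shows that $D_j$ is an invariant subbundle. Let $s$ be the least index with $D_s=D_{s+1}$.

Bracketing gives a surjective morphism $D^{\otimes j}\to D_j/D_{j-1}$. In the quotient metric, silence multiplies lengths in $D_j/D_{j-1}$ by exactly $\lambda^j$. Since $R_0$ is constant, $\lambda^{-j}(F_0)_*$ acts on $\mathfrak g_j$ as a quotient of $R_0^{\otimes j}$, and so has bounded powers.

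*Claim: if $Y\in\mathfrak g_j$ and $Y(p)\in D_{j-1}(p)$, then $Y=0$.*

The fields $Y^{(k)}=\lambda^{-jk}(F_0^k)_*Y$ are bounded in the finite-dimensional space $\mathfrak g_j$, and $Y^{(k)}(p)\in D_{j-1}(p)$. Suppose $Y(x)\ne0$, and let $i\le j$ be least with $Y(x)\in D_i(x)$. The class of $Y^{(k)}(F_0^kx)$ in $D_i/D_{i-1}$ has length $c\lambda^{(i-j)k}$ for some $c>0$. If $i<j$, this is unbounded, which is impossible because $F_0^kx\to p$. If $i=j$, it is constant. It must also tend to zero, because the $Y^{(k)}$ are uniformly Lipschitz near $p$ and their classes vanish at $p$. This proves the claim.

It follows that $\mathfrak g_{s+1}=0$, that the sum $\mathfrak g=\mathfrak g_1+\cdots+\mathfrak g_s$ is direct, and that evaluation $\mathfrak g\to D_s(p)$ is an isomorphism. Evaluation at any other point is surjective, and hence an isomorphism by dimension. Each leaf of $D_s$ is therefore locally the Carnot group with Lie algebra $\mathfrak g$, with $\mathfrak g$ as its left-invariant fields.

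The map $F_u$ sends leaves to leaves, preserves $D$, and multiplies lengths in $D$ by the constant $\lambda(u)$. After composition with a dilation, it is an isometry between small open sets of this group. By (C), its differential along a leaf is a locally constant automorphism of $\mathfrak g$. Thus $R_u$ is constant along leaves.

Automorphisms preserve $\mathfrak g_s$, the last non-zero term of the lower central series. So $\mathfrak g_s$ spans an invariant subbundle of $TX$, and all its resting moduli equal $\lambda^s$. It contains a simple subbundle, so minimality gives $\lambda^s\ge\lambda$. As $\lambda<1$, this forces $s=1$. ∎

**Lemma 8.** *A reduced network with order-blind tangent cocycle is analytically conjugate to a deep gated SSM.*

*Proof.* Use induction on $d=\dim X$, the case $d=0$ being trivial. Take the commuting frame of Lemma 7, and choose coordinates $(y,z)$ centred at $p$ with $Y_i=\partial/\partial z_i$. Near $p$,

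$$F_0(y,z)=\big(P(y),\ \lambda R_0z+g(y)\big). \tag{7}$$

By (P), the coordinate $y$ can be chosen so that $P$ is a polynomial automorphism of $\mathbb R^{d-m}$ whose orbits tend to $0$.

Write $g=g_1+g_2$, where $g_1$ is a Taylor polynomial and $g_2$ vanishes to high order. If that order is large enough, the series

$$h(y)=\sum_{k\ge0}(\lambda R_0)^{-k-1}g_2(P^ky)$$

converges on a complex neighbourhood of $0$. It satisfies $\lambda R_0h-h\circ P=g_2$. Replacing $z$ by $z+h(y)$ replaces $g$ by $g_1$.

The right side of (7) is now a diffeomorphism $G$ of $\mathbb R^d$ whose orbits tend to $0$. Define

$$\Phi(x)=G^{-k}\big((y,z)(F_0^kx)\big)\qquad\text{for large }k.$$

This does not depend on $k$. Both $F_0$ and $G$ are diffeomorphisms that eventually carry every point into the chart, so $\Phi:X\to\mathbb R^d$ is an analytic diffeomorphism. By the identity theorem, it sends $Y_i$ to $\partial/\partial z_i$ everywhere. In these coordinates, Lemma 7 gives

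$$F_u(y,z)=\big(\bar F_u(y),\ \lambda(u)R_u(y)z+g_u(y)\big).$$

The maps $\bar F_u$ satisfy (A1) and (A2). They form a reduced network, since a germ vanishing on its reachable set pulls back to one vanishing on $\mathcal R$. Its probes are the projections of the original probes, and along them its tangent cocycle is $TX/D$. This is order-blind by Lemma 6. The induction hypothesis splits $y$ into layers, and $z$ is the last layer. ∎

## 5 Results

### 5.1 Classification of Prescribable Timescales

**Theorem 1.** *Let a network satisfy (A1) and (A2), and let $M$ be the manifold of Lemma 1. If the timescales are prescribable, there is an analytic diffeomorphism $\Phi:M\to\mathbb R^d$, independent of the input, such that the maps $\Phi\circ F_u\circ\Phi^{-1}$ form a deep gated SSM. If the timescales are input-invariant, all gates are constant.*

*Conversely, every network conjugate to a deep gated SSM has prescribable timescales, and they are input-invariant if the gates are constant.*

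*Proof.* Let $N$ be as in the definition of prescribability. On $M$, consider the padded network whose tokens are $0$ and all words $w0^N$. Its reachable set contains $F_0^N\mathcal R$, so it is reduced.

In a periodic concatenation of padded tokens, each one is preceded by at least $N$ zeros. The $N$-grams that end within a padded token therefore depend only on that token. Rearranging padded tokens thus preserves both the period and the $N$-gram frequencies. Probes are steady responses, so $TX|_M$ is order-blind over the padded network. By Lemma 6, so is its subbundle $TM$.

Lemma 8 gives coordinates in which $F_0$ and every $F_0^NF_u$ have the form (1). Maps of that form are a group, so $F_u=F_0^{-N}(F_0^NF_u)$ has it too.

Now suppose the timescales are input-invariant. For large $k$, the steady response to $u0^k$ has $\lambda_j(u)\lambda_j(0)^k$ among its eigenvalue moduli. This must be the $(k+1)$-th power of one of the finitely many resting moduli of $TX$. Letting $k\to\infty$ shows that the modulus in question is $\lambda_j(0)$, and hence $\lambda_j(u)=\lambda_j(0)$.

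The converse follows from (2), since conjugacy preserves periodic eigenvalues. ∎

In particular, a spectrum determined by $N$-gram frequencies is already determined by single-token frequencies on $M$, through the linear rule (2).

**Corollary 1.** *Let a network satisfy (A1) and (A2) and have prescribable timescales.*

*(a) Every trajectory starting at rest can be computed exactly by at most $\dim X$ successive parallel scans and pointwise maps, whatever its length.*

*(b) Suppose the timescales are input-invariant and distinct, $U$ is connected, and $F_u(x)$ is continuous in $u$. Then each scan is a convolution with a fixed exponential kernel.*

*(c) If every resting modulus has multiplicity at most two, the maps $F_u|_M$ generate a solvable group.*

*Proof.* (a) Once the lower layers are known at all times, layer $j$ is an affine recurrence. After the last layer, apply $\Phi^{-1}$.

(b) Every layer is scalar, so $R_j=\pm1$. Continuity and connectedness make the sign constant.

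(c) Every $m_j$ is at most $2$. Forgetting the last layer is a homomorphism. Its kernel is a group of functions with values in the similarity group of the line or the plane, which is solvable. Induction on the number of layers completes the proof. ∎

### 5.2 Application to ADPTNet

The rest of Section 5 concerns recurrences

$$x_{t+1}=f(x_t)+Bu_{t+1},\qquad B \text{ surjective}, \tag{8}$$

with unrestricted inputs. Assumptions (A1) and (A2) are dropped. Instead, $f$ is Lipschitz on $\mathbb R^n$ and is $C^1$ on a connected open set $\Omega$ whose complement has measure zero. Every cyclic sequence of points of $\Omega$ is a periodic trajectory of (8).

ADPTNet has $f(x)=Q(x)\Lambda Q(x)^{\mathsf T}x$, where $Q(x)$ is an orthogonal matrix that depends analytically on the normalised key and value projections of $x$. Let $n\ge2$ and let these projections be invertible. Then $f$ is analytic on $\Omega=\mathbb R^n\setminus\{0\}$ and satisfies $f(tx)=tf(x)$ for $t>0$. With $f(0)=0$, it is Lipschitz.

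**Corollary 2.** *If all periodic trajectories of such an ADPTNet in $\Omega$ have the same finite Lyapunov spectrum, then $f$ is linear.*

*Proof.* The Jacobians $Df(x)$ are invertible. They form an order-blind cocycle over a one-state network, with any one of them as silence. By Lemma 6 they have a common invariant subspace on which they are gated. The gate is constant, by the argument at the end of Theorem 1. So there are linear coordinates $x=(y,z)$ in which $f=(f_1,f_2)$, $\partial_zf_1=0$, and $\lambda^{-1}\partial_zf_2$ is orthogonal.

A smooth map with orthogonal Jacobian on a connected open set is affine. This settles the case where $y$ is absent. Otherwise, for $y\ne0$,

$$f(y,z)=\big(f_1(y),\ \lambda R(y)z+g(y)\big).$$

Homogeneity gives $R(ty)=R(y)$, while $f_1$ and $g$ are homogeneous of degree one. Letting $t\to0$ yields $f(0,z)=(0,\lambda R(y)z)$, so $R$ is constant. Finally, $(f_1(y),g(y))=f(y,z)-f(0,z)$ is differentiable at $y=0$, as one sees by taking $z\ne0$. A positively homogeneous map of degree one that is differentiable at the origin is linear. ∎

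This is consistent with the interval bounds of [1]. It shows that the exponents of a non-linear ADPTNet must vary within that interval.

### 5.3 Nearly Invariant Timescales and Conv-DEER

Consider (8), and suppose some Jacobian $A=Df(x_*)$, with $x_*\in\Omega$, has eigenvalues satisfying

$$1\ge|\mu_1|>\cdots>|\mu_n|>0.$$

These eigenvalues are real. Work in an eigenbasis of $A$, with the maximum norm. The *drift* $\delta$ is the supremum of $|\alpha_i-\ln|\mu_i||$, over all $i$ and all periodic trajectories in $\Omega$ of period at most $n^2$. Here $\alpha_1\ge\cdots\ge\alpha_n$ are the exponents of the trajectory.

**Theorem 2.** *Suppose $\delta\le n^{-2}$ and $2\delta<\ln|\mu_i/\mu_{i+1}|$ for all $i<n$. Let $\mathrm{err}_k$ be the largest error over times $t\le T$ after $k$ iterations of (3) with this matrix $A$. For every input and every initial guess,*

$$\mathrm{err}_k\le (C'T)^n\,\max\{1,\,|\mu_1|+C\delta\}^T\;2^{-k}\,\mathrm{err}_0 .$$

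*The constant $C$ depends only on the $\mu_i$, and $C'$ depends only on $n$ and the Lipschitz constant of $f$ in this basis.*

*Thus $O(\delta T+\log(T/\varepsilon))$ iterations reduce the error by a factor $\varepsilon$. The term $\delta T$ is absent if $C\delta\le1-|\mu_1|$. If $\delta=0$, the iteration is exact after $n$ steps.*

*Proof.* Put $\Delta(x)=Df(x)-A$ and $G_{ij}=\sup_\Omega|\Delta_{ij}|$.

*Loop gains.* A product $J$ of $q\le n^2$ Jacobians has eigenvalue moduli within a factor $e^{q\delta}$ of the $|\mu_i|^q$. These ranges are disjoint, so the eigenvalues are real. Since $\Omega^q$ is connected, they have the signs of the $\mu_i^q$. Therefore

$$|\operatorname{tr}J-\operatorname{tr}A^q|\le n(e^{q\delta}-1)\le2n^3\delta. \tag{9}$$

By Lagrange interpolation, the coordinate projectors are $\Pi_i=\sum_{q<n}c_{iq}A^q$. Let $\kappa=\max_i\sum_q|c_{iq}|\ge1$. For a cycle $i_1,\dots,i_\ell,i_{\ell+1}=i_1$ with $\ell\le n$,

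$$\prod_{r=1}^\ell\Delta_{i_ri_{r+1}}(x_r)=\operatorname{tr}\big(\Pi_{i_1}\Delta(x_1)\cdots\Pi_{i_\ell}\Delta(x_\ell)\big).$$

The right side expands into traces of products of at most $n^2$ Jacobians, with coefficients of total absolute value at most $(2\kappa)^n$. It vanishes when every Jacobian is replaced by $A$. The points $x_r$ are independent, so (9) gives

$$\prod_{r=1}^\ell G_{i_ri_{r+1}}\le2n^3(2\kappa)^n\delta. \tag{10}$$

*Error propagation.* The errors $e^{(k)}_t=s^{(k)}_t-x_t$ satisfy

$$|e^{(k+1)}_{i,t+1}|\le|\mu_i|\,|e^{(k+1)}_{i,t}|+\sum_jG_{ij}|e^{(k)}_{j,t}|,\qquad e_0^{(k+1)}=0.$$

For $\varrho>|\mu_1|$, put $a_i^{(k)}=\max_{t\le T}\varrho^{-t}|e^{(k)}_{i,t}|$. Summing a geometric series gives $a^{(k+1)}\le Ha^{(k)}$ entrywise, where $H_{ij}=G_{ij}/(\varrho-|\mu_i|)$. If $\delta=0$, then (10) shows that $H$ has no cycles, so $H^n=0$.

Otherwise, let $\gamma=|\mu_1|-|\mu_2|$, or $\gamma=1$ if $n=1$. Choose

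$$C=2n^3(4n\kappa)^n\gamma^{1-n},\qquad \varrho=\max\{1,|\mu_1|+C\delta\}+1/T .$$

Every denominator in $H$ is at least $C\delta$, and those with $i\ge2$ are at least $\gamma$. By (10), every simple cycle has $H$-weight at most $(2n)^{-n}$. Every entry of $H$ is at most $b=\max\{1,T\max_{ij} G_{ij}\}$.

A walk of length $k$ decomposes into simple cycles and a path with fewer than $n$ edges. Its weight is therefore at most $b^n(2n)^{n-k}$. There are $n^k$ walks from each vertex, so $\|H^k\|_\infty\le(2nb)^n2^{-k}$. Removing the time weights costs a factor $\varrho^T\le e\max\{1,|\mu_1|+C\delta\}^T$. ∎

The linear dependence on $\delta T$ cannot be improved for this iteration. Take $n=1$ and a small $\sigma>0$. Let $1-\sigma\le f'\le1$, with $f'(x_*)=1$ and $f'=1-\sigma$ outside a bounded interval, so that $\delta=-\ln(1-\sigma)$. Choose an input that holds the trajectory sufficiently far from that interval, and a guess with error $1$ at all $t\ge1$. Then $e^{(k)}_T=(-\sigma)^k\binom{T-1}{k}$, which has modulus at least $1$ for all $k\le\sigma(T-1)$.

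## 6 Discussion

**Motivation Revisited** The four qualities of [1] are not independent. Under (A1) and (A2), exact control of the timescales determines the form of the network up to coordinates. The other three qualities can then be read from (1).

**Non-Linearity and Timescale Control** Arbitrarily strong non-linearity is compatible with prescribed timescales, provided that it passes from lower layers to higher ones. If no change of coordinates on $M$ brings the network to the form (1), then for every $N$ there are two periodic inputs with identical $N$-gram statistics and different spectra. Likewise, any model of the auditory cortex that satisfies (A1) and (A2) and has exactly fixed Lyapunov exponents is a hierarchy, however recurrent its wiring appears.

**Adaptability and Timescale Control** Equation (1) lists all the available forms of adaptation. A layer may change what it writes, rotate its state within a space of equal timescales, and set its decay rate from the current token. Input-invariant timescales permit only the first two.

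**Parallelism and State Tracking** Prescribable timescales imply exact parallel evaluation. They also constrain the algebra of the updates. By Corollary 1(c), generating a non-solvable group, the kind underlying hard state-tracking tasks [7], requires at least three equal resting timescales. A spectrum made of complex pairs with distinct moduli does not provide this.

## 7 Future Work

**Limitations** Theorem 1 does not cover ReLU or spiking updates, singular Jacobians, or networks with several attractors under silence. Some restriction is necessary: $x\mapsto\lambda|x|+u$ has exponent $\ln\lambda$ wherever it is defined, but is not invertible. The theorem also gives no bound on the cost of evaluating $\Phi$, $R_j$ or $g_j$. Theorem 2 needs full-rank input and distinct timescales, and its constant $C$ grows at least exponentially with $n$. It establishes a scaling law rather than a practical iteration count.

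**Stability for General Networks** It remains open whether an analytic network on a finite vocabulary with small drift must be quantitatively close to a deep gated SSM. Such an estimate would extend Theorem 2 to the setting of Theorem 1.
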